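# THE PRICE OF NOT KNOWING THE FOURIER BASIS: NORM BUDGETS FOR FREQUENCY RECOVERY UNDER ROTATION-EQUIVARIANT TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Norm-constrained diffusion models are known to recover the $k$ lowest Fourier coordinates of a distribution at the $k$-dimensional rate, plus a remainder $\Delta$ caused by the other frequencies. We determine how far this remainder can be reduced by rotation-equivariant training, which includes denoising score matching with isotropic tie-breaking. We work in fixed dimension $d>k$, with densities relative to the standard Gaussian that are $\beta$-Hölder and bounded below. The score networks are parallel ReLU networks with polylogarithmic depth, width and output-layer norm. Their squared-norm budget $B\le n$ is polynomial in the sample size $n$. Up to logarithmic factors, the minimax KL risk over these networks and training rules is
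$$n^{-\frac{2\beta}{2\beta+k}}+B^{-\frac{2\beta}{k}}+\mathbb 1\{k<2\beta\}\,B^{-1}\min\{\Delta,B^{-\frac{2\beta}{d}}\}^{1-\frac{k}{2\beta}}.$$
At the budget tailored to the cutoff, the remainder can therefore be removed if and only if $k\ge2\beta$. Below this threshold, score matching with that budget is polynomially suboptimal, and we find the larger budget that optimal recovery requires. The upper bound is attained by a constructed rule, rather than by the score matching minimizer.

## 1 INTRODUCTION

Diffusion models estimate smooth distributions at nearly minimax rates (Oko et al., 2023; Fu et al., 2024), but these rates deteriorate with the dimension. One may hope that a few low frequencies can be learned much faster than the whole distribution, and by a much smaller network.

Anonymous (2027) gives this hope a precise form. Let $r_n=n^{-2\beta/(2\beta+k)}$ be the minimax KL rate for the $k$ retained Fourier coordinates. That paper trains a score network on the full data under a squared-norm budget $B_w=\widetilde\Theta(n^{k/(2\beta+k)})$. It bounds the low-frequency error by $\widetilde O(r_n+\Delta)$, where $\Delta$ measures cross-frequency dependence and the departure of the high frequencies from the Gaussian reference. Its lower bound uses only distributions with $\Delta=0$, whereas $\Delta$ can be of constant order. Two questions remain:

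*How much of the remainder is necessary?*
*What norm budget does optimal low-frequency recovery require?*

Our starting point is that the cutoff enters this training procedure only through the size and norm constraints. The loss and the network class are both invariant under rotations. A network trained in this way must prepare for every $k$-dimensional projection, and a small budget may not suffice for that. We obtain the following results for the Hölder class and the architectures of Section 3, in fixed dimension and up to logarithmic factors.

• **Lower bound (Theorem 4.1).** We bound the risk of every rotation-equivariant rule from below in terms of $n$, $B$ and $\Delta$. At budget $B_w$ with $k<2\beta$, the risk is at least the weighted geometric mean $r_n^{k/2\beta}\Delta^{1-k/2\beta}$, for all $\Delta\le r_n^{k/d}$.

• **Matching construction (Theorem 5.1).** One equivariant rule attains the lower bound for all $\Delta$ simultaneously. At budget $B_w$ it removes the remainder when $k\ge2\beta$, and otherwise reduces it to at most this geometric mean.

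• **The required budget (Corollary 5.2).** When $k<2\beta$, equivariant rules need the budget $n^{2\beta d/((2\beta+k)(2\beta+d-k))}$ to attain $r_n$, and this budget suffices. A lower cutoff can thus require a larger budget.

## 2 RELATED WORK

**Frequency recovery in diffusion models.** The closest work is Anonymous (2027), whose density class, network form and sampler we adopt. It attributes its remainders to training on all frequencies, but does not show that they are necessary. Karimian et al. (2026) prove matching bounds on the number of directions that a truncated sampler must retain for Gaussian data. Their error comes from the discarded directions. Ours is measured on the retained ones.

**Lower bounds from symmetry.** Rotating a hard instance is an established way to prove lower bounds for equivariant learners (Ng, 2004; Li et al., 2021; Abbe & Boix-Adserà, 2022; Warmuth et al., 2024). Those bounds concern samples or computation as the dimension grows. We apply the idea to network capacity in fixed dimension, where it changes a nonparametric exponent. Chlon & Chlon (2026) study the cost of requiring a low-rank predictor to be invariant. We impose symmetry on the training rule only.

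**Projections and sparse simulation.** Our lower bound uses the classical smoothing property of the Radon transform (Natterer, 1986). Niles-Weed & Shkrob (2026) also spread a perturbation over many directions, in order to compare the Wasserstein and max-sliced distances. Our upper bound applies the boosting form of weak regularity (Frieze & Kannan, 1999; Trevisan et al., 2009) at each scale of the expansion of Frazier & Jawerth (1985). We know of no earlier result giving the trade-off above or its threshold $k=2\beta$.

## 3 DATA DISTRIBUTIONS, SCORE NETWORKS, AND TRAINING RULES

Throughout, $n$ is sufficiently large. Constants $c,C$ depend only on the fixed parameters below. We write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $C(\log n)^C$. The norm $\|\mu\|_1$ of a signed measure is the total mass of $|\mu|$.

### 3.1 Data Distribution and Remainder

Fix $d$, a cutoff $w$ with $k=2w+1<d$, a smoothness $\beta>0$, and $0<c_*<1<H$. Let $\gamma_d$ be the standard Gaussian law, with density $\phi_d$. The class $\mathcal P$ consists of the laws $P=f\gamma_d$ with $f\ge c_*$ and $\|f\|_{\mathcal H^\beta}\le H$. The Hölder norm includes the supremum norm and measures derivatives in operator norm, so $\mathcal P$ is rotation invariant. This is Assumption 4.1 of Anonymous (2027) with unit reference variance.

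A *frame* is a matrix $U\in\mathbb R^{d\times k}$ with $U^\top U=I$. For a function $g$, put
$$g_U(u)=\mathbb E[g(X)\mid U^\top X=u],\qquad X\sim\gamma_d .$$
The marginal of $P$ along $U$ is then $f_U\gamma_k$, and $f_U$ obeys the same bounds as $f$. Let $\Pi_w=U_wU_w^\top$ project onto the discrete Fourier modes of frequency at most $w$. Define the *remainder*
$$\delta_w(P)=\mathrm{KL}\big(P\,\big\|\,f_{U_w}(U_w^\top\cdot)\,\gamma_d\big).$$
It equals the mutual information between low and high frequencies, plus the KL divergence of the high-frequency marginal from the Gaussian. Anonymous (2027, Appendix C) proves the bound $\widetilde O(r_n+\delta_w(P))$ and then bounds the second part of $\delta_w$ using spectral energy. We compare against this sharper intermediate bound.

### 3.2 Score Network and Sampler

The class $\mathcal F(M,L,W,B,B_{\rm out},S_t)$ contains the maps
$$s(x,t)=f_{\rm out}\big(f_1(x,t),\dots,f_M(x,t)\big)\quad\text{with}\quad\sup_x|s(x,t)|\le S_t .$$
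The branches $f_m$ and the head $f_{\rm out}$ are fully connected ReLU networks of depth $L$, with width and output dimension at most $W$. The squared weights and biases sum to at most $B$ over all branches, and to at most $B_{\rm out}$ in the head.

Put $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. For fixed $a\ge1$ and $b\in(0,1]$, call $\mathcal F$ *admissible* if
$$\log n\le L\le\log^an,\qquad W,\ B_{\rm out},\ \sigma_tS_t\le\log^an,\qquad n^b\le B\le n .$$
The number $M$ is unrestricted. The classes in Proposition 5.4 of Anonymous (2027) are admissible, with $B=B_w$.

We use the times of that proposition, $t_0=n^{-2}/(24\sqrt d)$ and $T=t_0+\log(2en)$. The generated law $P_s$ is the law of $Y_{T-t_0}$, where
$$\mathrm dY_t=\big[Y_t/2+s(Y_t,T-t)\big]\mathrm dt+\mathrm d\overline W_t,\qquad Y_0\sim\gamma_d .$$

### 3.3 Equivariant Training

A *rule* $\widehat s$ is a possibly randomized map from the sample $\mathcal D_n$ to $\mathcal F$. For $\Delta\in[0,\infty]$, its risk is
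$$\mathcal R(\widehat s;\Delta)=\sup_{P\in\mathcal P:\ \delta_w(P)\le\Delta}\mathbb E\,\mathrm{KL}\big((\Pi_w)_\sharp P\,\big\|\,(\Pi_w)_\sharp P_{\widehat s}\big).$$

For orthogonal $O$, let $(O\star s)(x,t)=Os(O^\top x,t)$. This operation rotates the first and last layers, so it preserves $\mathcal F$. It also satisfies $P_{O\star s}=O_\sharp P_s$. A rule is *equivariant* if $\widehat s(O\mathcal D_n)$ and $O\star\widehat s(\mathcal D_n)$ have the same distribution for every $O$ and $\mathcal D_n$.

Every rule has an equivariant *symmetrization* $O^\top\star\widehat s(O\mathcal D_n)$, with $O$ Haar distributed. The denoising score matching loss of $O\star s$ on $O\mathcal D_n$ equals that of $s$ on $\mathcal D_n$. Hence the symmetrization of an empirical minimizer is again an empirical minimizer. We call this *isotropic tie-breaking*. It has no effect when the minimizing function is unique.

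## 4 A LOWER BOUND FOR EQUIVARIANT TRAINING

Define
$$\Psi(B,\Delta)=B^{-2\beta/k}+\mathbb 1\{k<2\beta\}\,B^{-1}\min\{\Delta,B^{-2\beta/d}\}^{1-k/2\beta}.$$
Within a factor of two, $\Psi(B,\Delta)$ equals
$$B^{-2\beta/k}+\max_{B^{-1/k}\le h\le B^{-1/d}}\frac{\min\{\Delta,h^{2\beta}\}}{Bh^k}.\tag{4.1}$$
Indeed, for $k\ge2\beta$ the maximum is at most $B^{-2\beta/k}$. For $k<2\beta$ it is attained at the feasible $h$ closest to $\Delta^{1/2\beta}$.

**Theorem 4.1 (Lower bound).** For every admissible $\mathcal F$, every equivariant rule with values in $\mathcal F$, and every $\Delta\in[0,\infty]$,
$$\mathcal R(\widehat s;\Delta)\gtrsim r_n+\Psi(B,\Delta).$$
The weaker bound $r_n+B^{-2\beta/k}$ holds without equivariance.

Appendix A contains the proof. Substituting $B=B_w$ gives the following.

**Corollary 4.2 (A remainder is necessary).** Let $k<2\beta$. With isotropic tie-breaking, the estimator of Anonymous (2027, Proposition 5.4) satisfies
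$$\mathcal R(\widehat s;\Delta)\gtrsim r_n+r_n^{k/2\beta}\min\{\Delta,r_n^{k/d}\}^{1-k/2\beta}.$$
In particular, its worst-case risk over $\mathcal P$ is polynomially larger than $r_n$:
$$\mathcal R(\widehat s;\infty)\gtrsim n^{-\frac{k(2\beta+d-k)}{d(2\beta+k)}}.\tag{4.2}$$

**Origin of the exponent.** Formula (4.1) has a simple informal reading. Storing one marginal at resolution $h$ takes about $h^{-k}$ numbers, so the budget pays for $Bh^k$ marginals. The data can carry energy $\min\{\Delta,h^{2\beta}\}$ at this resolution and spread it over slightly more marginals than that. An equivariant rule cannot tell which one will be evaluated.

**A spectral gap does not remove the obstruction.** The hard laws for (4.2) can be taken to be small rotations of small perturbations of any $f_0\gamma_d$ with $\inf f_0>c_*$ and $\|f_0\|_{\mathcal H^\beta}<H$ (Remark A.3). The bound therefore persists near a law whose low frequencies have strictly larger variance than its high frequencies.

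## 5 A MATCHING CONSTRUCTION AND THE REQUIRED BUDGET

**Theorem 5.1 (Upper bound).** Fix $b\in(0,1]$ and take $a$ sufficiently large. For $n^b\le B\le n$ and any $M\ge B$, there are an admissible class with budget $B$ and an equivariant rule with values in it such that
$$\mathcal R(\widehat s;\Delta)\lesssim r_n+\Psi(B,\Delta)\qquad\text{for all }\Delta\in[0,\infty].$$

Appendix B gives the construction. It uses polylogarithmic width, whereas the estimation theorem of Anonymous (2027) uses constant width. Theorem 4.1 covers both. Solving $\Psi(B,\infty)\lesssim r_n$ identifies the required budget.

**Corollary 5.2 (Required budget).** Let $B=n^b$ with $b\in(0,1]$. Some equivariant rule over an admissible class attains $\mathcal R(\widehat s;\infty)\lesssim r_n$ if and only if
$$b\ge b_*=\max\left\{\frac{k}{2\beta+k},\ \frac{2\beta d}{(2\beta+k)(2\beta+d-k)}\right\}.$$

**Lower cutoffs can cost more.** The table shows the case $d=15$, $\beta=2$, with logarithmic factors omitted. Optimal recovery of one coordinate needs a larger budget than optimal recovery of seven.

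| $k$ | Minimax rate $r_n$ | Budget $B_w$ | Best equivariant risk at $B_w$ | Required budget |
|---|---|---|---|---|
| 1 | $n^{-4/5}$ | $n^{1/5}$ | $n^{-6/25}$ | $n^{2/3}$ |
| 3 | $n^{-4/7}$ | $n^{3/7}$ | $n^{-16/35}$ | $n^{15/28}$ |
| 5 | $n^{-4/9}$ | $n^{5/9}$ | $n^{-4/9}$ | $n^{5/9}$ |
| 7 | $n^{-4/11}$ | $n^{7/11}$ | $n^{-4/11}$ | $n^{7/11}$ |

**The value of the basis.** A rule that knows $\Pi_w$ can replace the high frequencies of each observation by fresh Gaussian noise. This preserves the target and makes $\delta_w=0$, so Theorem 5.1 gives risk $\lesssim r_n+B^{-2\beta/k}$. The last term of $\Psi$ is thus the price of equivariance.

The threshold also has a form that does not involve networks.

**Corollary 5.3 (Bits needed to store all marginals).** Let $\mathcal Q_\varepsilon$ be a smallest set of laws such that each $P\in\mathcal P$ has some $Q\in\mathcal Q_\varepsilon$ with $\sup_U\|(U^\top)_\sharp(P-Q)\|_1\le\varepsilon$. As $\varepsilon\to0$, up to constants and powers of $\log(1/\varepsilon)$,
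$$\log|\mathcal Q_\varepsilon|=\varepsilon^{-\max\{k/\beta,\ 2d/(2\beta+d-k)\}}.$$

## 6 CONCLUSION

For the Hölder class and admissible networks, we determined the minimax low-frequency risk of equivariant training up to logarithmic factors. A budget tailored to the cutoff suffices for the minimax rate exactly when $k\ge2\beta$. We have not determined the exact risk of the score matching minimizer, which may exceed our lower bound. The equivariant lower bound also does not cover convolutional architectures or coordinatewise optimizers, which have a preferred basis.

## A PROOF OF THEOREM 4.1

The argument has five steps.

- Step 1 covers the laws that $\mathcal F$ can generate.
- Step 2 shows that a small set cannot approximate a random signed sum.
- Step 3 builds a signed sum that is visible in many projections.
- Step 4 uses equivariance to move those projections to $\Pi_w$.
- Step 5 proves the two terms that do not need equivariance.

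**• Step 1: cover the generated laws.**

**Lemma A.1.** For admissible $\mathcal F$, there is a set $\mathcal Q$ of laws with $\log|\mathcal Q|\lesssim B$ and $\min_{Q\in\mathcal Q}\|P_s-Q\|_1\le1/n$ for all $s\in\mathcal F$.

*Proof.* Put $\Lambda=\log^an$. The output cap gives $|s|\le Cn\Lambda$ for $t\in[t_0,T]$. By Grönwall's inequality, with probability at least $1-n^{-2}$,
$$\sup_t|Y_t|\le e^{T/2}\big(|Y_0|+Cn\Lambda T+\sup_t|\overline W_t|\big)<n^2 .$$
Suppose $|s-s'|\le n^{-2}$ on $\{|x|\le n^2\}\times[t_0,T]$. Apply Girsanov's theorem and Pinsker's inequality to the processes stopped on leaving this ball. This gives $\|P_s-P_{s'}\|_1\le(4+\sqrt T)n^{-2}\le1/n$. It therefore suffices to cover $\mathcal F$ uniformly on this domain.

We discard small branches, as do Zhang et al. (2024) and Anonymous (2027). A branch with squared parameter norm $e_m$ is $e_m^{L/2}$-Lipschitz, and the head is $\Lambda^{L/2}$-Lipschitz. Replace each branch with $e_m\le\tau:=e^{-20}/\Lambda$ by its value at the origin. Since $L\ge\log n$, the output changes by at most
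$$2n^2\Lambda^{L/2}(B\tau^{L-1})^{1/2}=2n^2\sqrt{B\Lambda}\,e^{-10(L-1)}\le n^{-3}.$$
Each replaced branch satisfies $|f_m(0)|\le\sqrt{Le_m}$. Absorb these values into the first bias of the head, whose norm is then at most $\sqrt\Lambda(1+\sqrt{LB})\le n$.

At most $B/\tau$ branches remain. The reduced network has $\lesssim B$ parameters, each bounded by $n$. Its depth is $2L$, so on the domain its output is $n^{CL}$-Lipschitz in those parameters. A grid of mesh $n^{-C'L}$ thus partitions $\mathcal F$ into sets of diameter at most $n^{-2}$, and the logarithm of their number is $\lesssim B$. Take one generated law from each set. □

**• Step 2: approximate a random signed sum.**

**Lemma A.2.** Let $\theta\mapsto v_\theta$ be a linear map from $\mathbb R^m$ to a seminormed space, and let $\varepsilon>0$. Suppose $\|v_\theta\|\le A\varepsilon|\theta|/\sqrt m$ for all $\theta$, and $\mathbb E\|v_\theta\|\ge\varepsilon$ for uniform $\theta\in\{\pm1\}^m$. There is a constant $C_A$ such that every finite set $\mathcal Z$ with $m\ge C_A(1+\log|\mathcal Z|)$ satisfies
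$$\mathbb E\min_{z\in\mathcal Z}\|v_\theta-z\|\ge\varepsilon/4 .$$

*Proof.* The function $\theta\mapsto\|v_\theta-z\|$ is convex and $A\varepsilon/\sqrt m$-Lipschitz. Its mean is at least $\varepsilon$, because $2\|v_\theta\|\le\|v_\theta-z\|+\|v_{-\theta}-z\|$. By Talagrand (1995), a convex 1-Lipschitz function of independent signs deviates from its mean by $x$ or more with probability at most $Ce^{-cx^2}$. Hence $\mathbb P(\|v_\theta-z\|\le\varepsilon/2)\le Ce^{-cm/A^2}$. The union of these events has probability at most $1/2$. □

**• Step 3: construct the hard family.**

Use orthonormal coordinates $x=(u,v)$ with $u=U_w^\top x$. Fix a nonzero $\psi_0\in C_c^\infty((0,1)^k)$ and define $\psi$ by $\widehat\psi(\xi)=|\xi|^{2d}\widehat\psi_0(\xi)$. Then $\psi$ is nonzero, is supported in $(0,1)^k$, and has integral zero. Fix $\eta\in C_c^\infty((0,1)^{d-k})$ with integral one.

For integers $p\ge q\ge1$, put $m=p^kq^{d-k}$ and
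$$G_\theta(y,z)=\sum_{i\in\{0,\dots,p-1\}^k}\ \sum_{j\in\{0,\dots,q-1\}^{d-k}}\theta_{ij}\,\psi(y-i)\,\eta(z-j).$$
Let $v_\theta$ be the signed measure with density $\rho\,G_\theta(pu,qv)$, where $\rho=c_0\min\{\sqrt\Delta,p^{-\beta}\}$. For sign vectors $\theta$, set $P_\theta=\gamma_d+v_\theta$.

The bumps have disjoint supports in the unit cube, so $G_\theta(pu,qv)/\phi_d$ has Hölder norm at most $Cp^\beta$. For small $c_0$, every rotation of $P_\theta$ therefore lies in $\mathcal P$ and satisfies
$$\delta_w(O_\sharp P_\theta)\le\mathrm{KL}(O_\sharp P_\theta\|\gamma_d)\le\chi^2(P_\theta\|\gamma_d)\le C\rho^2\le\Delta.\tag{A.1}$$

Let $Z\in\mathbb R^{k\times(d-k)}$ have independent entries uniform on $[-\epsilon_0,\epsilon_0]$, for a small constant $\epsilon_0$. Define
$$\pi_Z(u,v)=pu+qZv,\qquad\|\mu\|_*=\mathbb E_Z\|(\pi_Z)_\sharp\mu\|_1 .$$
The measure $(\pi_Z)_\sharp v_\theta$ has density $(\rho/m)M_{Z,\theta}$, where
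$$M_{Z,\theta}(y)=\sum_{i,j}\theta_{ij}\psi_Z(y-i-Zj),\qquad\psi_Z(y)=\int\psi(y-Zz)\eta(z)\,\mathrm dz .$$

⋆ *Upper bound on the seminorm.* We have $\widehat M_{Z,\theta}(\xi)=\widehat G_\theta(\xi,Z^\top\xi)$, and $Z^\top\xi$ has density at most $C|\xi|^{-(d-k)}$. Let $G^0_\theta$ be $G_\theta$ with $\psi_0$ in place of $\psi$. Treating $|\xi|\ge1$ and $|\xi|<1$ separately shows that
$$|\xi|^{-(d-k)}|\widehat G_\theta|^2\le|\widehat G_\theta|^2+|\widehat G^0_\theta|^2 .$$
Plancherel's identity and disjointness of the bumps then give $\mathbb E_Z\|M_{Z,\theta}\|_{L^2}^2\le C|\theta|^2$. Since $q\le p$, the support of $M_{Z,\theta}$ has volume at most $Cp^k$. By Cauchy–Schwarz, for all $\theta\in\mathbb R^m$,
$$\|v_\theta\|_*\le C\frac\rho mp^{k/2}|\theta|=C\rho\,q^{-(d-k)/2}\frac{|\theta|}{\sqrt m}.\tag{A.2}$$

⋆ *Lower bound on its mean.* Put $S(y)=\sum_{i,j}\psi_Z(y-i-Zj)^2$. For each $j$, only boundedly many $i$ contribute at a given $y$, so $S\le Cq^{d-k}$. As $Z\to0$ we have $\psi_Z\to\psi$ in $L^2$, so $\int S\ge cm$ for small $\epsilon_0$. Khintchine's inequality yields
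$$\mathbb E_\theta\|v_\theta\|_*\ge c\frac\rho m\,\mathbb E_Z\!\int\!\sqrt S\ \ge\ c\frac\rho m\,\mathbb E_Z\frac{\int S}{\sup\sqrt S}\ \ge\ c\rho\,q^{-(d-k)/2}=:\varepsilon.\tag{A.3}$$

**• Step 4: apply equivariance.**

Assume $\Delta>0$, since otherwise the maximum in (4.1) vanishes. Given $h\in[B^{-1/k},B^{-1/d}]$, take
$$p=\lceil\lambda/h\rceil,\qquad q=\lceil\lambda(Bh^k)^{1/(d-k)}\rceil,$$
where $\lambda$ is a large power of $\log n$. The range of $h$ ensures $1\le q\le p$, and $m\ge\lambda^dB$. By (A.2) and (A.3), Lemma A.2 applies to $\mathcal Z=\{Q-\gamma_d:Q\in\mathcal Q\}$. Together with Lemma A.1, it gives
$$\mathbb E_\theta\inf_{s\in\mathcal F}\|P_\theta-P_s\|_*\ge\varepsilon/4-1/n.\tag{A.4}$$

For each $Z$, choose an orthogonal $O_Z$ with $\ker(\Pi_wO_Z)=\ker\pi_Z$. The maps $\Pi_wO_Z$ and $\pi_Z$ induce the same total variation distances. By (A.1), $(O_Z)_\sharp P_\theta$ is an allowed data law. By equivariance, the law generated from its samples is distributed as $(O_Z)_\sharp P_{\widehat s(\mathcal D_n)}$ with $\mathcal D_n\sim P_\theta^{\otimes n}$. Pinsker's and Jensen's inequalities therefore give
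$$\sqrt{2\mathcal R(\widehat s;\Delta)}\ge\mathbb E_{\mathcal D_n\sim P_\theta^{\otimes n}}\big\|(\pi_Z)_\sharp(P_\theta-P_{\widehat s(\mathcal D_n)})\big\|_1 .$$
The network on the right does not depend on $Z$. Averaging over $Z$ and $\theta$ and using (A.4), we obtain
$$\sqrt{2\mathcal R(\widehat s;\Delta)}\ge\frac\varepsilon4-\frac1n,\qquad\varepsilon^2\gtrsim\frac{\min\{\Delta,h^{2\beta}\}}{Bh^k}.\tag{A.5}$$

**• Step 5: prove the remaining terms.**

Now let $v_\theta$ have density $c_0p^{-\beta}\sum_i\theta_i\psi(pu-i)\phi_{d-k}(v)$, with $p=\lceil\lambda B^{1/k}\rceil$ and $m=p^k$. For sign vectors, the laws $\gamma_d+v_\theta$ lie in $\mathcal P$ and have $\delta_w=0$. Moreover,
$$\|(\Pi_w)_\sharp v_\theta\|_1=c_0\|\psi\|_{L^1}\,p^{-\beta}\,m^{-1}\sum_i|\theta_i|.$$
Lemmas A.1 and A.2, applied with this seminorm, give $\sqrt{2\mathcal R(\widehat s;0)}\ge cp^{-\beta}-1/n$ for every rule.

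Finally, every rule satisfies $\mathcal R(\widehat s;0)\ge cr_n$. This is the classical Assouad bound. It is proved in Anonymous (2027, Theorem C.2) on a subfamily of $\mathcal P$ whose high frequencies are standard Gaussian and independent of the low ones. Since $r_n\ge1/n$, this bound absorbs the $1/n$ terms above. Maximizing (A.5) over $h$ and using (4.1) proves the theorem. □

**Remark A.3.** When $\Delta=\infty$, the base law $\gamma_d$ enters Steps 3 and 4 only as a fixed shift. It can be replaced by any law $f_0\gamma_d$ with $\inf f_0>c_*$ and $\|f_0\|_{\mathcal H^\beta}<H$, with constants depending on $f_0$. Since $q\le p$, the matrices $O_Z$ can be chosen within $C\epsilon_0$ of the identity.

## B PROOF OF THEOREM 5.1

Write $\|\cdot\|_\gamma$ for the Gaussian $L^2$ norm in the relevant dimension. Let $\mathsf T_tg(x)=\mathbb E\,g(\alpha_tx+\sigma_tX)$ with $X$ standard Gaussian. The forward process carries $g\gamma_d$ to $(\mathsf T_tg)\gamma_d$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over $\mathcal P$ and the other choices below. Put $R=\log^3n$.

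The main task is to compress a known density into a network while preserving all of its $k$-dimensional marginals.

**Proposition B.1.** There is an admissible $\mathcal F$, with budget $B$ and any $M\ge B$, that has the following property. Let $f\gamma_d\in\mathcal P$, let $V$ be a frame, and put $\delta=\|f-f_V(V^\top\cdot)\|_\gamma^2$. Then there are $s\in\mathcal F$ and a law $\bar f\gamma_d$ with $c\le\bar f\le C$ such that
$$\sup_U\|f_U-\bar f_U\|_\gamma^2\lesssim\Psi(B,\delta)+n^{-2},\qquad\mathrm{KL}\big((\mathsf T_{t_0}\bar f)\gamma_d\,\big\|\,P_s\big)\le C/n .$$

Keeping only the largest Fourier coefficients need not preserve positivity. We use instead a weighted version of the simulation argument of Trevisan et al. (2009).

**Lemma B.2.** Let $\Gamma$ be finite, and give $\mathbb R^\Gamma$ the inner product $\langle y,z\rangle=\sum_\nu\omega_\nu y_\nu z_\nu$ with all $\omega_\nu>0$. Let $\mathcal A=-\mathcal A$ be a subset of the unit ball. Let $y\in[-\tau,\tau]^\Gamma$, let $N\ge1$ be an integer, and put $\eta=\|y\|/\sqrt N$. There is a list of at most $N$ elements $A_i\in\mathcal A$ such that
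$$\bar y=\mathrm{Clip}_{[-\tau,\tau]}\Big(\eta\sum_iA_i\Big)\quad\text{satisfies}\quad\sup_{A\in\mathcal A}|\langle y-\bar y,A\rangle|\le\eta .$$

*Proof.* Assume $y\ne0$, since otherwise the empty list works. Let $\ell(x)=\max_{|z|\le\tau}(zx-z^2/2)$. Its derivative is the clipping map, which is 1-Lipschitz. The potential $\Phi(G)=\sum_\nu\omega_\nu(\ell(G_\nu)-y_\nu G_\nu)$ satisfies $\Phi(0)=0$ and $\Phi\ge-\|y\|^2/2$.

If $\langle y-\mathrm{Clip}(G),A\rangle>\eta$ for some $A\in\mathcal A$, then $\Phi(G+\eta A)<\Phi(G)-\eta^2/2$. Starting from $G=0$, fewer than $N$ such updates are possible. □

### B.1 Proof of Proposition B.1

Let $N=\lfloor B/\log^{C_0}n\rfloor$, with $C_0$ chosen in Step 5.

- Step 1 expands Hölder functions in localized kernels.
- Step 2 compresses one scale.
- Step 3 assembles a positive density.
- Step 4 computes its score by short programs.
- Step 5 converts the programs into a network.

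**• Step 1: expand in localized kernels.**

In dimension $k$ or $d$, choose real even functions $\chi,\widehat K^0,\widehat K$ of Gevrey order two as follows.

| Function | Equals one on a neighborhood of | Supported in |
|---|---|---|
| $\chi$ | $\lvert\xi\rvert\le1$ | $\lvert\xi\rvert\le2$ |
| $\widehat K^0$ | $\lvert\xi\rvert\le2$ | $\lvert\xi\rvert\le3$ |
| $\widehat K$ | $1/2\le\lvert\xi\rvert\le2$ | $1/4\le\lvert\xi\rvert\le3$ |

Their inverse Fourier transforms, and the gradients of those transforms, are bounded by $Ce^{-c\sqrt{|y|}}$. Their tails beyond a constant multiple of $R$ are thus negligible.

Put $h_j=2^{-j}$, and let $K^j=K$ for $j\ge1$. Given $\|g\|_{\mathcal H^\beta}\le2H$, define $\widehat g_0=\chi\widehat g$ and $\widehat g_j=[\chi(h_j\cdot)-\chi(2h_j\cdot)]\widehat g$. Then
$$g=\sum_{j\ge0}g_j,\qquad\|g_j\|_\infty\le C_1h_j^\beta,\qquad g_j(x)=\sum_{\nu}g_j(h_j\nu)K^j(x/h_j-\nu),\tag{B.1}$$
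where $\nu$ ranges over the integer lattice. The bound follows from Taylor's theorem and vanishing moments. The last identity is the sampling theorem (Frazier & Jawerth, 1985).

Let $K^j_\rho=K^j*\mathsf N(0,\rho I)$. For $\rho\ge0$, with $\rho\le2$ when $j=0$,
$$|K^j_\rho(y)|+|\nabla K^j_\rho(y)|\le Ce^{-c\sqrt{|y|}-c\rho}.\tag{B.2}$$
Indeed, the Fourier support bounds the left side by $Ce^{-c\rho}$. The convolution formula bounds it by $C(e^{-c\sqrt{|y|}}+e^{-c|y|^2/\rho})$. Take the geometric mean of these bounds and use $\rho+|y|^2/\rho\ge2|y|$.

**• Step 2: compress one scale.**

From now on, $g=f-f_V(V^\top\cdot)$. Fix $h=h_j\in[N^{-1/k},N^{-1/d})$. Let $\Gamma=\{\nu\in\mathbb Z^d:|h\nu|\le R\}$ and $y_\nu=g_j(h\nu)$. Use the weights $\omega_\nu=h^d\omega(h\nu)$, where $\omega=\phi_d+n^{-2}$.

We have $|\nabla\log\omega|\le C\sqrt{\log n}$, and $h$ is polynomially small in $n$. Hence $\omega$ changes by a bounded factor over distance $hR$.

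⋆ *Bound the coefficients.* Write $g_j=g*h^{-d}\vartheta(\cdot/h)$, where $\widehat\vartheta=\chi-\chi(2\,\cdot)$. By Cauchy–Schwarz,
$$\|y\|^2\le C\int g(x)^2\sum_{\nu\in\Gamma}|\vartheta(\nu-x/h)|\,\omega(h\nu)\,\mathrm dx .$$
The terms with $|\nu-x/h|>R$ contribute negligibly. The others contribute at most $C\int_{|x|\le2R}g^2\omega$. Combining this with (B.1) gives
$$\|y\|^2\lesssim\min\{\delta+n^{-2},h^{2\beta}\}.\tag{B.3}$$

⋆ *Choose the tests.* For $\xi\in\mathbb R^d$, put
$$a_\xi(x)=\int K(z)e^{-\mathrm ih\xi\cdot z}\sqrt{\phi_d(x+hz)}\,\mathrm dz .$$
Splitting the integral at $|z|=R$ shows that $|a_\xi|\le C\sqrt\omega$. Let $\mathcal A$ contain the real and imaginary parts of all the vectors
$$\nu\mapsto\pm\lambda^{-1}e^{-\mathrm ih\xi\cdot\nu}a_\xi(h\nu)/\omega(h\nu).\tag{B.4}$$
Their squared norms are at most $C\lambda^{-2}h^d|\Gamma|$, which is at most one for a polylogarithmic $\lambda$. Apply Lemma B.2 with $\tau=C_1h^\beta$, and define the error
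$$E=E^{(j)}=\sum_{\nu\in\Gamma}(y_\nu-\bar y_\nu)K(\cdot/h-\nu).$$
Clipping ensures $\|E\|_\infty\le Ch^\beta$. The Fourier transform $J$ of $E\sqrt{\phi_d}$ satisfies, for every $\xi$,
$$|J(\xi)|=\Big|h^d\sum_{\nu\in\Gamma}(y_\nu-\bar y_\nu)e^{-\mathrm ih\xi\cdot\nu}a_\xi(h\nu)\Big|\le\frac{2\lambda\|y\|}{\sqrt N}.\tag{B.5}$$

⋆ *Bound every marginal.* Fix a frame $U$ and use orthonormal coordinates $(u,v)$ with $u=U^\top x$. Then
$$E_U(u)\sqrt{\phi_k(u)}=\int(E\sqrt{\phi_d})(u,v)\sqrt{\phi_{d-k}(v)}\,\mathrm dv .$$
The Fourier transform of this function at $\xi'\in\mathbb R^k$ is the integral of $J(\xi',\cdot)$ against a fixed Gaussian. It is therefore bounded by $C\|J\|_\infty$.

Moreover, $E_U$ is a superposition of frequencies of size at most $3/h$, with total coefficient mass at most $C\|\widehat E\|_{L^1}\le n^C$. Multiplication by $\sqrt{\phi_k}$ convolves this spectrum with a Gaussian. The resulting $L^2$ mass beyond $4/h$ is negligible. Plancherel's identity, (B.3), (B.5) and (4.1) now give
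$$\sup_U\|E_U\|_\gamma^2\lesssim\frac{\min\{\delta+n^{-2},h^{2\beta}\}}{Nh^k}+n^{-2}\lesssim\Psi(N,\delta)+n^{-2}.\tag{B.6}$$

**• Step 3: assemble the density.**

Restrict all lattice sums in (B.1) to $|h_j\nu|\le R$. Let $F$ be the sum of three parts:

1. the scales $h_j\ge N^{-1/k}$ of the $k$-dimensional function $f_V$, evaluated at $V^\top x$;
2. the scales $h_j\ge N^{-1/d}$ of $g$;
3. the scales $N^{-1/k}\le h_j<N^{-1/d}$ of $g$, with $\bar y$ in place of $y$.

Parts 1 and 2 contain $\lesssim N$ kernels, and $|F|\le C$ everywhere. On the ball $|x|\le R/2$,
$$f-F=\sum_jE^{(j)}+O(N^{-\beta/k}).$$
The right side is uniformly $O(N^{-\beta/d})$. Thus $F^+=\max\{F,c_*/2\}$ agrees with $F$ on this ball, whose complement has negligible Gaussian measure. Summing (B.6) over $O(\log n)$ scales gives
$$\sup_U\|f_U-F^+_U\|_\gamma^2\lesssim\Psi(N,\delta)+n^{-2}\lesssim\Psi(B,\delta)+n^{-2}.$$
Set $\bar f=F^+/\int F^+\mathrm d\gamma_d$. Since $|\int F^+\mathrm d\gamma_d-1|\le\|f_U-F^+_U\|_\gamma$, the first claim of the proposition follows.

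**• Step 4: compute the score by short programs.**

The score of $(\mathsf T_t\bar f)\gamma_d$ is
$$s^*(x,t)=-x+\nabla\mathsf T_tF^+(x)/\mathsf T_tF^+(x).$$
For bounded $G$, we have $\nabla\mathsf T_tG(x)=(\alpha_t/\sigma_t)\mathbb E[XG(\alpha_tx+\sigma_tX)]$. This gives $|s^*|\le|x|+C/\sigma_t$. It also shows that replacing $F^+$ by $F$ changes $s^*$ negligibly on the domain $|x|\le\log n$, $t\in[t_0,T]$. We work on this domain.

A *short program* consists of polylogarithmically many affine operations, products, minima and maxima. Its constants and intermediate values are bounded by $\exp(\log^Cn)$. Short programs evaluate each of the following with negligible error.

⋆ *Elementary functions.* For $|z|\le n^C$ with $\operatorname{Re}z\le0$, evaluate a Taylor polynomial for $e^{z/2^i}$ and square it $i=O(\log n)$ times. This gives exponentials, sines and cosines. Newton's iteration gives reciprocals on $[n^{-C},C]$ in $O(\log n)$ steps.

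⋆ *Diffused kernels and their gradients.* We have
$$\mathsf T_t[K^j(\cdot/h_j-\nu)](x)=K^j_\rho(y),\qquad y=\alpha_tx/h_j-\nu,\quad\rho=\sigma_t^2/h_j^2 .$$
In part 1 the same formula holds with $V^\top x$ in place of $x$. By (B.2), clipping $\rho$ and the coordinates of $y$ at magnitude $R$ has negligible effect. In the Fourier integral for $K^j_\rho$ or its gradient, expand $\exp(\mathrm i\xi\cdot y-\rho|\xi|^2/2)$ to order $CR$. Since $|\xi|\le3$, this gives a polynomial of degree $O(R)$ in at most $d+1$ variables, with negligible error.

⋆ *Tests at lattice points.* In the exponential in (B.4), reduce $h\xi$ modulo $2\pi$. The function $a_\xi$ is entire and satisfies $|a_\xi(x+\mathrm ix')|\le Ce^{|x'|^2/4}$, uniformly in $\xi$. By Cauchy's estimates, its Taylor polynomial of degree $CR^2$ has negligible error on $|x|\le R$. The factor $1/\omega$ is elementary.

⋆ *Lattice locations.* Compute $\nu_j=\lfloor\alpha_tx/h_j\rfloor$ by binary search, using a ramp of slope $e^R$ for each comparison. The result is exact unless some coordinate of $\alpha_tx/h_j$ is within a negligible distance of an integer. Since $\alpha_t/h_j\ge1/n$, these exceptional $x$ have negligible Gaussian measure for each $t$. Remove them from the domain.

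We now distribute the work among the branches and the head. By (B.2), at a scale in part 3, the kernels with $|\nu-\nu_j|_\infty>R$ contribute negligibly. The polylogarithmically many remaining points all lie in $\Gamma$. We call them the *window* at that scale.

- Each kernel in parts 1 and 2 gets one branch. It outputs the diffused term and its gradient.
- Each test $A_i$ selected at a scale in part 3 gets one branch. It outputs the values of $\eta A_i$ on the window.
- One further branch copies $(x,t)$ exactly.

The head first adds corresponding outputs, which leaves polylogarithmically many numbers. It clips the window sums to obtain $\bar y$ and multiplies by the diffused kernels and their gradients. It then forms $-x+\nabla\mathsf T_tF/\mathsf T_tF$. After the initial addition, the head is a short program. These operations amplify the earlier errors by at most $n^C$, so the total error is negligible.

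**• Step 5: build the network.**

We use Lemma E.3 of Anonymous (2027), which rests on the multiplication network of Yarotsky (2017). It applies to a program with $S$ steps and $D$ stored values whose coefficients and product inputs are bounded by $A\ge2$. Such a program is approximated within $\epsilon\le1$ by a ReLU network of width at most $10(D+1)$ and depth at most $16(S+1)^2\log(8(D+1)A/\epsilon)$, with all parameters bounded by four.

A short program amplifies sufficiently small input errors by at most $\exp(\log^Cn)$. Taking $\epsilon=\exp(-\log^{C'}n)$ with $C'$ large therefore implements the branches and the head with negligible total error. Pad them to a common depth of at least $\log n$. Each then has polylogarithmic depth, width and squared norm, with exponents independent of $C_0$.

There are $M_0\lesssim N$ active branches. Multiply their outputs by $\sqrt{M_0}$, using $O(\log n)$ further layers with bounded weights. Give the initial addition in the head the weights $\pm M_0^{-1/2}$. That layer has squared norm $O(W)$, so $B_{\rm out}$ is polylogarithmic. The branches have total squared norm $\lesssim N$. For large $C_0$, both this norm and $M_0$ are at most $B$. Set the unused branches to zero.

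Finally, clip each output coordinate at $\pm\zeta(t)$, where $\zeta$ linearly interpolates $2\log n/\sigma_t$ at the times $2^it_0$. This is an exact ReLU operation with $O(\log n)$ pieces, whose slopes are produced by repeated doubling. The interpolant is within a factor $\sqrt2$ of $2\log n/\sigma_t$. The clip thus enforces $S_t=3\sqrt d\log n/\sigma_t$ and does not increase the error on the domain.

The resulting network $s$ lies in an admissible class that does not depend on $f$ or $V$. Off the domain, $|s-s^*|\le|x|+n^C$, and this set has negligible Gaussian measure. The standard Girsanov bound (Chen et al., 2022) gives
$$\mathrm{KL}\big((\mathsf T_{t_0}\bar f)\gamma_d\|P_s\big)\le\mathrm{KL}\big((\mathsf T_T\bar f)\gamma_d\|\gamma_d\big)+\frac12\int_{t_0}^T\!\!\int|s-s^*|^2\,\mathsf T_t\bar f\,\mathrm d\gamma_d\,\mathrm dt .$$
The integral is negligible. The first term is at most $\|\mathsf T_T\bar f-1\|_\gamma^2\le Ce^{-T}\le C/n$. □

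### B.2 From Compression to Estimation

Let the data law be $P=f\gamma_d$ with $\delta_w(P)\le\Delta$. Define the rotation-invariant quantity
$$\delta_*(f)=\min_V\|f-f_V(V^\top\cdot)\|_\gamma^2 .$$
On $(0,H]^2$ we have $x\log(x/y)-x+y\ge(x-y)^2/(2H)$. Therefore $\delta_*(f)\le2H\Delta$.

**• Step 1: estimate all marginals.**

Put $h=n^{-1/(2\beta+k)}$, so that $r_n=h^{2\beta}=1/(nh^k)$. The ball $\Omega=\{u:\phi_k(u)\ge r_n\}$ has polylogarithmic volume, and $\gamma_k(\Omega^c)\lesssim r_n$. Take a smooth compactly supported kernel $\kappa$ of order $\lceil\beta\rceil$, and set
$$\widehat f_U(u)=\frac1{nh^k}\sum_{i=1}^n\frac{\kappa((U^\top X^{(i)}-u)/h)}{\phi_k(U^\top X^{(i)})}.$$
For $u\in\Omega$, the bias is $O(h^\beta)$ and the variance is at most $Cr_n/\phi_k(u)$. Each normalized summand is bounded by $Cr_n/\phi_k(u)\le C\sqrt{r_n/\phi_k(u)}$. For any fixed $A$, Bernstein's inequality gives, with probability at least $1-n^{-A}$,
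$$|\widehat f_U(u)-f_U(u)|\le C_A\log n\,\sqrt{r_n/\phi_k(u)} .$$
When $\max_i|X^{(i)}|\le n$, the estimator is $n^C$-Lipschitz in $(U,u)$. The target is Hölder continuous in $(U,u)$. A union bound over a net of polynomial size therefore gives, with probability at least $1-1/n$,
$$\mathsf d(f):=\sup_U\|(\widehat f_U-f_U)\mathbb 1_\Omega\|_\gamma\le\lambda\sqrt{r_n},\tag{B.7}$$
for a known polylogarithmic $\lambda\ge1$.

**• Step 2: select a density and compress it.**

By the Arzelà–Ascoli theorem, the density ratios of $\mathcal P$ contain a finite $1/n$-net in $\|\cdot\|_\gamma$. Among the net points with $\mathsf d\le2\lambda\sqrt{r_n}$, choose $\tilde f$ to minimize $\delta_*$. If there is no such point, choose any net point. Apply Proposition B.1 to $\tilde f$ with a minimizing frame $V$. This gives $\bar f$ and the output network $s$.

On the event (B.7), the net point nearest to $f$ is eligible. Hence
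$$\delta_*(\tilde f)\le C(\Delta+n^{-2}),\qquad\sup_U\|\tilde f_U-f_U\|_\gamma^2\lesssim r_n .$$
By (4.1), $\Psi(B,C\Delta+Cn^{-2})\lesssim\Psi(B,\Delta)+n^{-2}$. It follows that
$$\sup_U\|f_U-\bar f_U\|_\gamma^2\lesssim r_n+\Psi(B,\Delta).\tag{B.8}$$
The operator $\mathsf T_{t_0}$ commutes with taking marginals and contracts $\|\cdot\|_\gamma$. Also, $\|f-\mathsf T_{t_0}f\|_\gamma^2\le Ct_0^{\beta\wedge1}\le Cr_n$. Thus (B.8) holds with $\mathsf T_{t_0}\bar f$ in place of $\bar f$.

**• Step 3: pass to KL and symmetrize.**

For positive densities with $p_1\le Ap_2$,
$$\mathrm{KL}(p_1\|p_3)\le C_A\big\{\chi^2(p_1\|p_2)+\mathrm{KL}(p_2\|p_3)\big\}.\tag{B.9}$$
To prove this, put $x=p_1/p_2\le A$ and $y=p_3/p_2$, and integrate the following inequality against $p_2$:
$$x\log(x/y)-x+y\le C_A\{(x-1)^2+y-1-\log y\}.$$
For $y\in[1/2,2]$, it holds because the left side is at most $(x-y)^2/y$. For other $y$, the left side is at most $C_A(1+y+|\log y|)$, which is bounded by a multiple of $y-1-\log y$.

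Apply (B.9) to the marginals along $U$ of $P$, $(\mathsf T_{t_0}\bar f)\gamma_d$ and $P_s$. Since $\bar f\ge c$, Step 2 controls the first term. Proposition B.1 and data processing control the second. On the event (B.7),
$$\sup_U\mathrm{KL}\big((U^\top)_\sharp P\,\big\|\,(U^\top)_\sharp P_s\big)\lesssim r_n+\Psi(B,\Delta).\tag{B.10}$$
Off that event, (B.9) bounds the left side by a constant. So (B.10) also holds in expectation.

The proof used only $P\in\mathcal P$ and $\delta_*(f)\le2H\Delta$, and both conditions are rotation invariant. The bound is also uniform over frames. The symmetrized rule therefore satisfies it as well. Taking $U=U_w$ proves Theorem 5.1. □

### B.3 Proof of Corollary 5.3

For the lower bound, take any finite set $\mathcal Q$ of laws and put $B=1+\log|\mathcal Q|$. Apply Lemma A.2 directly to the two families of Appendix A, with $\Delta=\infty$ and $\lambda$ a large constant. Both seminorms used there are at most $\sup_U\|(U^\top)_\sharp\,\cdot\,\|_1$. Hence some $P\in\mathcal P$ is at distance at least $c\sqrt{\Psi(B,\infty)}$ from every member of $\mathcal Q$.

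For the upper bound, take $n=\lceil B^A\rceil$ with $A$ large enough that $r_n\le\Psi(B,\infty)$. By (B.10) and Pinsker's inequality, the set in Lemma A.1 approximates every $P\in\mathcal P$ within distance $\lesssim\sqrt{\Psi(B,\infty)}$. Its logarithmic size is $\lesssim B$. Solving $\Psi(B,\infty)=\varepsilon^2$ for $B$ gives the stated exponent. □
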